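\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,square]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Rate-Optimal Recursive Spectral Clustering on Balanced Multiscale Block Models of Bounded Expected Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic block model on a complete binary tree with $n$ leaves. Two vertices whose smallest common community has size $m$ are joined with probability of order $m^{-1-\alpha}$, where $0<\alpha<1$, and this probability drops by a constant factor between consecutive high levels. Expected degrees are bounded and the hierarchy has $\log_2 n$ levels. We prove that whenever the graph has a giant component, recursively splitting that component by the signs of the Fiedler vector of the unnormalized Laplacian recovers the hierarchy at all large scales, with no regularization or tuning. For any given community of size $m$, its part in the giant component is found with $O_\P(m^{1-\alpha})$ errors, outside an event of probability $O(m^{-c})$. The bound is uniform in $n$, so it does not depend on the number of earlier splits, and no estimator has a smaller order of error. For standard long-range percolation on the hierarchical lattice, the method works in the whole supercritical phase, while at or below the percolation threshold no estimator is correlated with the first split.
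\end{abstract}

\section{Introduction}

In many large networks a member has only a few ties, and most of them stay close to home. A researcher writes most papers within a group, fewer within a department, and very few across disciplines. Each level of such a hierarchy accounts for fewer edges than the level below it. A typical vertex then has no edge at all across the top split, and still the network as a whole may determine that split.

A simple way to estimate a hierarchy is to cut the graph by the signs of its Fiedler vector \citep{fiedler} and to repeat on both parts. Top-down spectral methods have been analyzed at successively lower densities \citep{dasgupta,balakrishnan,li,lei19}. Lei, Li and Lou \citep{lll} proved strong consistency of the Fiedler recursion at degrees of order $\log n$, allowing connection probabilities of different orders of magnitude, for a bounded number of primitive communities. They named two obstacles to going further. First, Laplacian eigenvectors of sparser block models tend to localize \citep{krzakala}, which suggests that regularization is needed \citep{le}. Second, once a split makes mistakes, its two parts no longer follow the model, so weak consistency of one split says nothing about the next. At bounded degree mistakes are unavoidable, and both obstacles are present.

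In this paper we overcome both, for balanced hierarchies whose connection probabilities decay as a power of the community size. Apart from this structure, we assume only that there is a giant component. On it, the unmodified Fiedler recursion recovers communities of all sizes from $n/2$ down to a large constant, with an error that is optimal up to a constant factor. A community reached after nearly $\log_2 n$ imperfect splits obeys the same error bound as one of equal size reached after a single split.

The analysis has two parts. The first is a homogenization estimate: on slowly varying functions, the observed Laplacian acts as a scalar multiple of the population Laplacian. The second shows that the mistakes of all earlier splits are confined to small sets, each of which is affected by a bounded number of splits. We explain both in Section \ref{sec:theory} and prove them in Section \ref{sec:proofs}.

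\subsection{Notation}
For a graph $G$ and a vertex set $W$, let $G[W]$ be the induced subgraph and $L_W$ its unnormalized Laplacian. Let $\partial W$ be the set of vertices outside $W$ with a neighbor in $W$. Functions on $W$ are extended by zero, and norms and inner products use counting measure. The positive constants $c,C$ depend only on the sequence $(p_j)$ defined below and may change from line to line. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{A Multiscale Stochastic Block Model}

\subsection{Model formulation}
Let $V$ be the set of $n=2^H$ leaves of a complete binary tree. A \emph{block}, or community, of height $j$ is the set of $2^j$ leaves below a node of the tree. The \emph{height} of a pair of vertices is that of the smallest block containing both. In the random graph $G$, each pair of height $j$ is an edge with probability $p_j$, independently. We observe $G$ after a uniformly random relabeling of its vertices.

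Let $K(b)$ be the largest component of $G[b]$, with ties broken uniformly at random, and put $K=K(V)$. For a block $b$ of height $j$, let $\theta_j=\E|K(b)|/2^j$. By symmetry, $\P(x\in K(b))=\theta_j$ for every $x\in b$.

\begin{definition}\label{def}
Let $0<\alpha<1$. A sequence $(p_j)_{j\ge1}$ in $(0,1)$, not depending on $n$, is \emph{$\alpha$-multiscale} if
\[
p_j\asymp 2^{-(1+\alpha)j}\qquad\text{and}\qquad \limsup_{j\to\infty}p_{j+1}/p_j<1 .
\]
It is \emph{supercritical} if $\theta:=\liminf_j\theta_j>0$.
\end{definition}

Put $\rho_j=2^{-\alpha j}$. The expected number of edges of height at least $j$ at a vertex is $O(\rho_j)$. In particular, expected degrees are bounded.

This is the hierarchical model of \citep{clauset,balakrishnan,lll} on a balanced tree of full depth. Probabilities that decay geometrically with the height appear in the network models of \citep{kleinberg,leskovec}. The standard example is
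\begin{equation}\label{eq:standard}
p_j=1-\exp\bigl(-\beta\,2^{-(1+\alpha)j}\bigr),\qquad\beta>0,
\end{equation}
which is long-range percolation on the hierarchical lattice. Koval, Meester and Trapman \citep[Theorems 1, 3 and 5]{kmt} proved that for $0<\alpha<1$ there is a $\beta_c\in(0,\infty)$ with the following properties. If $\beta>\beta_c$, then $\theta>0$. If $\beta\le\beta_c$, all components of the infinite graph ($H=\infty$) are almost surely finite. They also showed that there is no infinite component when $\alpha\ge1$. Since degrees are unbounded when $\alpha\le0$, the range $0<\alpha<1$ is the whole range of interest for \eqref{eq:standard} at bounded degree.

\subsection{Population Laplacian and the algorithm}
For a block $b$, let $\sigma_b$ equal $+1$ on one half of $b$, $-1$ on the other half, and $0$ elsewhere. Let $B$ be a block of height $h$ and $L^*=\E L_B$. For each block $b\subset B$ of height $g\ge1$, direct computation gives, as in \citep{lll},
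\begin{equation}\label{eq:haar}
L^*\sigma_b=\lambda_g^*\sigma_b,\qquad \lambda_g^*=2^gp_g+\sum_{i=g+1}^h2^{i-1}p_i\asymp\rho_g .
\end{equation}
These Haar vectors and $\one_B$ form an orthogonal basis. For all large $g<h$,
\begin{equation}\label{eq:gap}
\lambda_g^*-\lambda_{g+1}^*=2^g(p_g-p_{g+1})\gtrsim\rho_g .
\end{equation}

The \emph{Fiedler recursion} starts from $K$, its only cluster at depth $0$. If a cluster $W$ is connected and $|W|\ge2$, it takes any eigenvector $u$ of $L_W$ for the smallest positive eigenvalue and splits $W$ into $\{u\ge0\}$ and $\{u<0\}$. Otherwise that branch stops. We write $\mathcal W_d$ for the family of clusters at depth $d$.

\section{Optimality of Recursive Spectral Clustering}\label{sec:theory}

\subsection{Criteria for recovery}
A positive fraction of the vertices are isolated, so we measure recovery on the giant component. For a block $B$ and a family $\mathcal W$ of disjoint vertex sets, define
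\[
\err(B,\mathcal W)=\min_{W\in\mathcal W}|W\,\triangle\,(B\cap K)|,\qquad \min\emptyset=\infty .
\]

\subsection{Main results}

\begin{thm}[Recovery at every scale]\label{thm:upper}
Let $(p_j)$ be $\alpha$-multiscale and supercritical. There are $c,C>0$ such that the following holds for every $H$, every block $B$ of size $m=2^h$, and every $t\ge1$. With probability at least $1-C/t-Cm^{-c}$,
\[
|B\cap K|\ge cm\qquad\text{and}\qquad \err(B,\mathcal W_{H-h})\le t\,m^{1-\alpha}.
\]
\end{thm}

\begin{thm}[Matching lower bound]\label{thm:lower}
Under the same assumptions, there are $c,C>0$ with the following property. Let $B$ be a block of size $m$ with $C\le m<n$, and let $\widehat{\mathcal W}$ be any family of disjoint sets computed from the observed graph, possibly using $(p_j)$. Then
\[
\P\bigl(\err(B,\widehat{\mathcal W})\ge c\,m^{1-\alpha}\bigr)\ge c .
\]
\end{thm}

\begin{thm}[Sharp threshold]\label{thm:threshold}
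Let $(p_j)$ be given by \eqref{eq:standard} with $0<\alpha<1$.
\begin{enumerate}
\item[(1)] If $\beta>\beta_c$, Theorems \ref{thm:upper} and \ref{thm:lower} apply. In particular, the signs $\hat\sigma$ of the first Fiedler split, set to zero outside $K$, satisfy $|\ip{\hat\sigma}{\sigma_V}|\ge cn$ with probability tending to one.
\item[(2)] If $\beta\le\beta_c$, every estimator $\hat\sigma\in[-1,1]^n$ satisfies $\E|\ip{\hat\sigma}{\sigma_V}|=o(n)$.
\end{enumerate}
\end{thm}

\begin{rem}[No accumulation of errors]
The bounds of Theorem \ref{thm:upper} involve $m$ and not $n$. The cluster matched to $B$ results from $\log_2(n/m)$ splits, all computed from the same edges, on subgraphs selected by the previous splits.
\end{rem}

\begin{rem}[Whole levels]
Take $t=m^{\alpha/2}$ and sum over the blocks of size $m$. The expected number of vertices of $K$ that are not in the cluster matched to their block is then $O(nm^{-c})$. Hence a level is recovered with vanishing misclustering rate on $K$ whenever $m\to\infty$, however slowly.
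\end{rem}

\subsection{Main challenges at bounded degree}
At a block of size $m$, the population eigengap is of order $m^{-\alpha}$, while $L_B-L^*$ has entries of order one. A Davis--Kahan bound therefore fails by a power of $m$. The density gap condition of \citep{lll} would require $m^{-\alpha}\gtrsim\log m$.

The recursion causes a second difficulty. Earlier splits misplace about $m^{1-\alpha}$ vertices, which is also the order of the number of edges between the two halves of the block. A set of that size could destroy the next split, or leave a weakly attached piece on which the next eigenvector localizes. We therefore need to know where the errors lie, and not only how many there are.

\subsection{Proof ideas}
Dangling pieces of the giant component have polylogarithmic size, so their eigenvalues lie far above $m^{-\alpha}$. This is why localization does not occur. To identify the low eigenvectors, we view a function as an electrical potential. A typical edge $xy$ of large height is in series with two local resistances $R_x$ and $R_y$, so its effective conductance is $1/(1+R_x+R_y)$. The average of this quantity is the same at all large heights. The effective operator is thus a multiple of $L^*$, and \eqref{eq:gap} selects the correct split.

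A vertex can receive the wrong sign only if a random walk started from it is likely to meet an edge of large height or an earlier cut. We group such vertices into \emph{islands}. Each island contains a bounded number of edges of large height, and so it meets a bounded number of the blocks discarded by earlier splits. By a maximum principle, all other splits leave it intact. Errors in an island can therefore spread only a bounded number of times, whatever the depth.

\subsection{Comparison with previous theoretical results}
The guarantees for top-down recovery in \citep{dasgupta,balakrishnan,li,lei19,lll} need degrees at least of order $\log n$. So do the exact recovery results for one Fiedler split in \citep{deng,bhaskara}. Dreveton et al.\ \citep{dreveton} recover the tree bottom-up at any diverging degree, for a fixed number of communities with connection probabilities of one order. Mor\'an Ledezma \citep{moran} treats spectral projectors of dense ultrametric graphs. None of these results covers bounded expected degree. On the other hand, several of them allow unbalanced trees, which we do not.

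The closest probabilistic work concerns Euclidean long-range percolation. Benjamini, Berger and Yadin \citep{bby} and Crawford and Sly \citep{cs1} proved spectral gap and heat kernel bounds up to logarithms. Lemma \ref{lem:geometry} is a hierarchical analogue, proved by standard renormalization and Nash's method \citep{nash}. The idea that a long edge acts through local escape probabilities at its endpoints comes from the stable limit theorem of Crawford and Sly \citep{cs2}. Lemma \ref{lem:homog} is an electrical version of that idea which also applies to subgraphs chosen by the algorithm. For geometric graphs, Armstrong and Venkatraman \citep{av} used homogenization to obtain spectral convergence down to percolation length scales. To our knowledge, the control of the recursion and the optimal error rate are new.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Supporting lemmata}
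Except in Section \ref{sec:sub}, the sequence $(p_j)$ is $\alpha$-multiscale and supercritical. Fix a vertex and let $B_j$ be the block of height $j$ containing it, with $B_j=V$ for $j>H$. Write $\sigma_j=\sigma_{B_j}$, with sign $+1$ on $B_{j-1}$. Fix $h\le H$ larger than a suitable constant, and put
\[
m=2^h,\qquad \Omega=B_{\lceil 3h/\alpha\rceil}.
\]
We write $x\preceq y$ if $x\le Ch^Cy$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-A})$ for every $A$. The terms $o(1)$ vanish as $h\to\infty$, uniformly in $H$.

Let $G_{\le j}$ and $G_{<j}$ keep only the edges of the indicated heights. Let $M_j$ be the set of endpoints of edges of height at least $j$. The \emph{walk} on a graph crosses each edge at rate one, so its kernel is $P_t=e^{-tL}$. We write $E_x$ for expectation over the walk from $x$. For $T\ge1$, define
\[
\varphi_{j,T}(x)=E_x\,e^{-\tau/T},\qquad \tau=\text{the hitting time of $M_j$ by the walk on $G$}.
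\]
This function equals one on $M_j$, increases with $T$, and decreases with $j$.

\begin{lem}\label{lem:walk}
\begin{enumerate}
\item[(a)] In a connected graph, the exit time $\zeta$ of a proper subset $S$ has $E_x\zeta\le|S|^2$. Hence $|f(x)-E_xf(X_\zeta)|\le|S|^2\|Lf\|_\infty$.
\item[(b)] Let $\varphi=\varphi_{j,T}$. If $xy$ is an edge, then $\varphi(x)\ge\varphi(y)/(\deg x+1)$. If $\tau_a$ is the hitting time of $\{\varphi\ge a\}$, where $0<a\le1$, then $E_xe^{-\tau_a/T}\le\varphi(x)/a$.
\item[(c)] $\E\varphi_{j,T}(x)\lesssim T\rho_j$. If $x\in B_h$ and $G[B_h]$ has degrees at most $h$, then $\E[\varphi_{h+1,T}(x)\mid G_{\le h}]\lesssim hT\rho_h$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The mean time spent at $y$ before $\zeta$ is at most the effective resistance from $y$ to $S^c$, which is at most $|S|$. The second claim is Dynkin's formula. Part (b) follows from the Markov property at the first jump and at $\tau_a$.

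(c) The number $\varphi_{j,T}(x)$ is the probability that the walk on $G_{<j}$ visits $M_j$ before an independent exponential time of mean $T$. Each vertex is in $M_j$ with probability $O(\rho_j)$, independently of $G_{<j}$. Under the degree bound, the mean number of jumps is at most $hT$. Averaged over the graph it is $O(T)$, because it does not depend on $x$ and the uniform distribution is stationary.
\end{proof}

\begin{lem}\label{lem:chernoff}
If $w:V\to[0,\infty)$ is independent of the edges of height at least $g$, then w.o.p.
\[
\sum_{\text{edges $xy$ of height}\ \ge g}(w(x)+w(y))\lesssim\rho_g\|w\|_1+h^2\|w\|_\infty .
\]
\end{lem}

\begin{proof}
Given $w$, the sum $X$ has independent terms in $[0,d]$ with $d=2\|w\|_\infty$, and $\E X\lesssim\rho_g\|w\|_1$. Apply Markov's inequality to $\E e^{X/d}\le e^{2\E X/d}$.
\end{proof}

We also use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. If $X_i$ are independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le\nu$ and $\sum\E X_i=I$, then $\P(\lambda_{\min}(\sum X_i)\le1/2)\le d\,e^{-1/(8\nu)}$.

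\begin{lem}[Geometry of the blocks]\label{lem:geometry}
W.o.p., all vertices of $\Omega$ have degree at most $h$, and every block $b\subset\Omega$ of height $j\in[h/2,h]$ has the following properties.
\begin{enumerate}
\item[(a)] $|K(b)|\ge c2^j$, the other components of $G[b]$ have size $\preceq1$, and $K(b')\subset K(b)$ for every block $b'\subset b$ of height at least $h/2$.
\item[(b)] $G[K(b)]$ has spectral gap $\succeq\rho_j$, and its kernel satisfies $P_t(x,y)\preceq t^{-1/\alpha}+2^{-j}$ for all $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
A degree exceeds $h$ with probability at most $C^h/h!$, which gives the first claim.

\emph{Step 1: the largest component.} Let $b$ be a block of any large height $j$, and let $i=\lceil(3+\alpha)j/4\rceil$. The sub-blocks $b'$ of height $i$ satisfy $|K(b')|\ge\theta2^i/2$ independently, each with probability at least $\theta/4$. So a fraction $\theta/8$ of them do, except with probability $\exp(-c2^{j-i})$. Two such components fail to be joined by an edge with probability at most $\exp(-c4^i2^{-(1+\alpha)j})$. Hence $|K(b)|\ge c2^j$ except with probability $\exp(-2^{cj})$.

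\emph{Step 2: the other components.} Now use the sub-blocks $b'$ of height $i=\lfloor\alpha j/4\rfloor$, and apply Step 1 to each. In a block of height $g\in(i,j]$, the unions of the sets $K(b')$ in its two halves are joined by an edge, except with probability $\exp(-c2^{(1-\alpha)g})$. If this holds for all such blocks, then all the $K(b')$ lie in one component of $G[b]$.

Separately, reveal the edges between sub-blocks and explore the component of a given vertex, revealing the inside of $b'$ only on first entry. The entry vertex is in $K(b')$ with conditional probability $\theta_i\ge\theta/2$. So the exploration enters $2^i$ sub-blocks without meeting any $K(b')$ with probability at most $(1-\theta/2)^{2^i}$. Thus, except with probability $\exp(-2^{cj})$, all components other than $K(b)$ have at most $4^i\le2^{\alpha j/2}$ vertices.

\emph{Step 3: a graph of cells.} Call the blocks $\Lambda$ of height $j_0=\lceil C_0\log_2h\rceil$ \emph{cells}, and put $\ell=2^{j_0}$. For large $C_0$, Steps 1 and 2 hold w.o.p.\ for all cells in $\Omega$. Condition on the insides of the cells. A component of $G[\Lambda]$ other than $K(\Lambda)$ has on average at most $C\ell^{-\alpha/2}\le1/2$ edges leaving $\Lambda$. Comparison with a subcritical branching process shows that w.o.p.\ each component of $G[\Omega\setminus\bigcup K(\Lambda)]$ consists of at most $h^2$ such pieces, and so has size $\preceq1$.

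Fix $b$ as in the lemma. Let $\mathcal L$ be the Laplacian on the cells of $b$ that has one edge for each edge of $G$ between $K(\Lambda)$ and $K(\Lambda')$. Let $\mathcal L^*$ give weight $\ell^2p_g$ to a pair of cells of height $g$. The weights of $\E\mathcal L$ and $\mathcal L^*$ agree up to constants. As in \eqref{eq:haar}, the Haar vectors of height $g$ are eigenvectors of $\mathcal L^*$ with eigenvalue at least $\ell2^gp_g$. All effective resistances of $\mathcal L^*$ are therefore at most
\[
4\sum_{g>j_0}\frac{\ell2^{-g}}{\ell2^gp_g}\lesssim\ell^{\alpha-1}\le h^{-2}.
\]
Apply the matrix Chernoff bound on $\one^\perp$ after normalizing by $\E\mathcal L$. It gives $v^\top\mathcal Lv\gtrsim v^\top\mathcal L^*v$ for all $v$, w.o.p. In particular, all the $K(\Lambda)$ in $b$ lie in one component, and (a) follows.

\emph{Step 4: functional inequalities.} Attach each component of $G[K(b)\setminus\bigcup K(\Lambda)]$ to an adjacent $K(\Lambda)$. This partitions $K(b)$ into connected parts of size $\preceq1$, one for each cell. Let $f$ be a function on $K(b)$, put $\mathcal D(f)=\ip{f}{L_{K(b)}f}$, and let $v_\Lambda$ be the value of $f$ at a fixed vertex of $K(\Lambda)$. Cauchy--Schwarz along paths inside the parts gives
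\[
\sum_\Lambda\ \sum_{x\text{ in the part of }\Lambda}(f(x)-v_\Lambda)^2\preceq\mathcal D(f),\qquad v^\top\mathcal L^*v\lesssim v^\top\mathcal Lv\preceq\mathcal D(f).
\]
The spectral gap bound follows. For $j_0\le i\le j$, split $v$ into its averages on blocks of height $i$ and its Haar components of height at most $i$. We obtain
\[
\|f\|_2^2\le A\bigl(2^{\alpha i}\mathcal D(f)+2^{-i}\|f\|_1^2\bigr),\qquad A\preceq1 .
\]
The function $y(t)=\|P_t(x,\cdot)\|_2^2$ has derivative $-2\mathcal D(P_t(x,\cdot))$. Hence $y(t)\le A2^{-i}+\exp(-2t/(A2^{\alpha i}))$. Choose the largest $i\in[j_0,j]$ with $Ah2^{\alpha i}\le t$. This gives $y(t)\preceq t^{-1/\alpha}+2^{-j}$, a bound which is trivial if there is no such $i$. Cauchy--Schwarz gives the same bound for $P_{2t}(x,x')$.
\end{proof}

\subsection{Islands}
Fix $0<\delta<\alpha(1-\alpha)/4$; it will be chosen later as a function of $\alpha$. Call an edge \emph{long} if its height is at least $h$, and \emph{short} otherwise. The endpoints of long edges are \emph{marks}. Put
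\[
T=m^{\alpha-\delta},\qquad \varphi=\varphi_{h,T},\qquad r(x,y)=\int_0^\infty e^{-t/T}P^0_t(x,y)\,dt,
\]
where $P^0_t$ is the kernel of $G_{<h}$. The \emph{zone} of $y$ is $Z(y)=\{y\}\cup\{x:r(x,y)\ge m^{-\delta}\}$. It lies in one block of height $h-1$. It is connected, because $r(\cdot,y)$ has no positive local maximum except at $y$.

Consider the subgraph of $G$ induced by the zones of all marks. An \emph{island} is a component of this subgraph that meets $B_h$. An island is the union of the zones of its marks, and every edge leaving it is short. It is \emph{simple} if it contains only one long edge.

\begin{lem}\label{lem:islands}
There is $J=J(\alpha)$ such that the following hold with probability $1-O(m^{-c})$.
\begin{enumerate}
\item[(a)] Every island $\Gamma$ has at most $J$ marks, $|\Gamma|\le m^{\alpha/4}$, and $\Gamma\cup\partial\Gamma\subset\Omega$.
\item[(b)] There are $O(m^{1-\alpha})$ islands, and at most $m^{1-5\alpha/4}$ of them are not simple.
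\item[(c)] $\varphi\le h^4m^{-\delta}$ on every $\partial\Gamma$ and on the part of $B_h$ outside the islands.
\item[(d)] If $a\succeq1$, then $|\{x\in\Gamma:\varphi(x)\ge a\}|\preceq1$ for every $\Gamma$.
\item[(e)] In a simple island, each $x$ with $\varphi(x)\ge1/10$ belongs, for one of the two marks $y$, to
\[
S(y):=\{x:r(x,y)\ge r(y,y)/30\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Work on the event of Lemma \ref{lem:geometry}. Let $y\in\Omega$, $m^{-\delta}\le\epsilon\le1$, and $U=\{x:r(x,y)\ge\epsilon\}$. If $y$ is in a small component of $G_{<h}$, then $|U|\preceq1$. Otherwise, split the time integral at $|U|^\alpha$ to get $\epsilon|U|\preceq|U|^\alpha+|U|T/m$. Since $T/m\le m^{\alpha-1}\epsilon$, in both cases
\begin{equation}\label{eq:zone}
|\{x:r(x,y)\ge\epsilon\}|\preceq\epsilon^{-1/(1-\alpha)} .
\end{equation}

Say that $y$ \emph{touches} $y'$ if their zones intersect or are joined by a short edge. This relation depends only on $G_{<h}$. By \eqref{eq:zone}, the symmetry of $r$ and the degree bound, each $y\in\Omega$ touches at most $m^{\alpha/2}$ vertices. Condition on a graph $G_{<h}$ with this property.

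A \emph{chain} is a sequence of distinct long edges $e_1,\dots,e_d$ such that $e_1$ meets $B_h$, each later edge has an endpoint touching an endpoint of an earlier one, and $e_1,\dots,e_{d-1}$ lie in $\Omega$. For fixed $d$, the expected number of chains is $O(m^{1-\alpha-(d-1)\alpha/2})$. A vertex of $\Omega$ has on average $O(m^{-3})$ edges leaving $\Omega$, so the expected number of chains whose last edge leaves $\Omega$ is $O(m^{-2})$.

Put $d_0=\lceil2/\alpha\rceil+1$. With probability $1-O(m^{-\alpha/4})$, there is no chain of length $d_0$, no shorter chain leaves $\Omega$, and there are at most $m^{1-5\alpha/4}$ chains of length two. The long edges of an island can be listed so that the first meets $B_h$ and each later one touches an earlier one. This proves (a) with $J=2d_0$, the size bound following from \eqref{eq:zone}. Together with Lemma \ref{lem:chernoff} for $w=\one_{B_h}$, it also proves (b).

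The ratio $r(x,y)/r(y,y)$ is the Laplace transform, at $1/T$, of the hitting time of $y$ in $G_{<h}$. Hence $\varphi(x)\le\sum_{y\in M_h}r(x,y)/r(y,y)$. Also $r(y,y)\ge1/(h+1)$ on $\Omega$, and $\sum_yr(x,y)=T$. By Lemma \ref{lem:chernoff}, w.o.p.
\[
\sum_{y\in M_h:\ r(x,y)<\epsilon}\frac{r(x,y)}{r(y,y)}\le h^4\epsilon\qquad\text{for all }x\in\Omega\text{ and all }\epsilon=2^im^{-\delta}\le1,\ i\ge0 .
\]
The case $\epsilon=m^{-\delta}$ gives (c) and (e). For (d), take $\epsilon$ between $a/(4h^4)$ and $a/(2h^4)$. Each $x\in\Gamma$ with $\varphi(x)\ge a$ then has $r(x,y)\ge\epsilon$ for some mark $y$, which must lie in $\Gamma$. Now use (a) and \eqref{eq:zone}.
\end{proof}

The next lemma is what removes logarithmic factors from the final error bound.

\begin{lem}\label{lem:S}
$\E|S(y)|\le C$ for every $y$.
\end{lem}

\begin{proof}
Let $b_j$ be the block of height $j$ containing $y$, and put $t_j=2^{\alpha j/8}$. For $j$ between a large constant and $h-1$, let $\mathcal A_j$ be the event that $\varphi_{j+1,t_j}(y)\le t_j^{-2}$ and that the conclusions of Lemma \ref{lem:geometry} hold with $(j,b_j)$ in place of $(h,B_h)$. By Lemma \ref{lem:walk}(c), $\P(\mathcal A_j^c)\lesssim t_j^{-5}$. We claim that $|S(y)|\lesssim jt_j$ if $\mathcal A_i$ holds for all $i\in[j,h-1]$.

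If $y\notin K(b_j)$, its component in $G[b_j]$ has at most $Cj^C$ vertices. This component cannot meet $M_{j+1}$, since Lemma \ref{lem:walk}(a) would then give $\varphi_{j+1,t_j}(y)\ge1/2$. So it is a component of $G$, and it contains $S(y)$.

If $y\in K(b_j)$, then $y\in K(b_i)$ for all $i\in[j,h-1]$. The walks on $G_{<h}$ and $G[b_i]$ agree until they hit $M_{i+1}$. So for $t\le t_i$,
\[
P^0_t(y,x)\le Ci^C(t^{-1/\alpha}+2^{-i})+e\,t_i^{-2}.
\]
Integrate this over $(t_{i-1},t_i]$ for each $i>j$, and use the kernel bound for $K(b_{h-1})$ when $t>t_{h-1}$. We get $r(x,y)\le\int_0^{t_j}P^0_t(y,x)\,dt+C2^{-cj}$. Since $r(y,y)\ge1/(j+1)$, the integral is at least $c/j$ for each $x\in S(y)$. Its sum over all $x$ is $t_j$, which proves the claim.

Summing over the smallest such $j$ contributes at most $C\sum_jjt_j^{-4}$ to the mean. When $\mathcal A_{h-1}$ fails, use that $|S(y)|\preceq1$ w.o.p.\ by \eqref{eq:zone}, and that $|S(y)|\le m$ always. This contributes $o(1)$.
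\end{proof}

\subsection{Homogenization on imperfect clusters}
Put $\eta=\min\{\alpha,1-\alpha\}/10$ and
\[
k=\lceil(1-\eta)h\rceil,\quad q=2^k,\quad s=m^\eta,\quad \bar\theta=\theta_{\lceil h/2\rceil},\quad F=\{z\in B_h:\varphi_{h+1,s}(z)\ge1/s\}.
\]
The letter $Q$ denotes a block of height $k$ in $B_h$. For a function $f$, let $\bar f$ be the function on $B_h$ whose value on each $Q$ is the mean of $f$ over $K(Q)$. Call a set $W$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $|W\triangle K(B_h)|\preceq m^{1-\alpha}$, and $W\setminus B_h$ is covered by the islands;
\item[(A2)] every vertex of $B_h$ that is an endpoint of an edge between $W$ and $V\setminus W$ lies in $F$.
\end{enumerate}
The constants implicit in (A1) are arbitrary but fixed.

\begin{lem}\label{lem:homog}
There are $c_0\in(0,\alpha)$ depending only on $\alpha$, a deterministic number $\mu$ with $1\preceq\mu\le2/\theta$, and an event of probability $1-O(m^{-c})$ on which the following holds. For every admissible $W$ and every $f$ on $W$ with $\|f\|_\infty\le1$ and $\|L_Wf\|_\infty\le h\rho_h$,
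\begin{align}
\|f-\bar f\one_{K(B_h)}\|_1+\sum_Q|\ip{\one_Q}{f-\bar\theta\bar f}|&\preceq m^{1-c_0},\label{eq:coarse}\\
\sum_{b\subset B_h\text{ of height }g}|\ip{\sigma_b}{L_Wf-\mu\lambda_g^*f}|&\preceq\rho_gm^{1-c_0}\qquad(k<g\le h).\label{eq:effective}
\end{align}
\end{lem}

\begin{proof}
Work on the events of Lemmas \ref{lem:geometry} and \ref{lem:islands}. In this proof the exponents $c$ depend only on $\alpha$, and not on $\delta$. We turn bounds on means into bounds of probability $1-O(m^{-c})$ by Markov's inequality. This is done for $O(h)$ random variables, none of which depends on $W$ or $f$. Put $n_g=m\rho_g$. By Lemma \ref{lem:chernoff}, $O(n_g)$ edges of height at least $g$ meet $B_h$, for each $g\le h$.

\emph{Step 1: coarse graining.} An edge of $G[B_h]$ with exactly one endpoint in $W$ meets $W\triangle K(B_h)$. Hence
\[
\mathcal D:=\sum_{xy\in G[B_h]}(f(x)-f(y))^2\le\ip{f}{L_Wf}+h|W\triangle K(B_h)|\preceq m^{1-\alpha}.
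\]
Let $\mathcal K=\bigcup_QK(Q)$. The spectral gap bound gives $\sum_{x\in\mathcal K}(f(x)-\bar f(x))^2\preceq q^\alpha\mathcal D\preceq m^{1-\alpha\eta}$.

Call the blocks of height $\lceil h/2\rceil$ \emph{tiles}. A vertex of $K(B_h)$ outside the largest component of its tile lies in a component of that tile of size $\preceq1$, which has an edge leaving the tile. So there are $\preceq m^{1-\alpha/2}$ such vertices, and they include $K(B_h)\setminus\mathcal K$. With (A1) and Cauchy--Schwarz, this bounds the first term of \eqref{eq:coarse}. The tiles are independent, so a variance bound also gives $\sum_Q\bigl||K(B_h)\cap Q|-\bar\theta q\bigr|\preceq m^{1-c}$. This bounds the second term.

\emph{Step 2: local averages at the endpoints of edges.} Let $P_t$ be the kernel of $G_{\le k}$. Fix $g\in(k,h]$, let $\omega(x)$ count the edges of height $g$ at $x$, and put $\|v\|_\omega^2=\sum_{x\in\mathcal K}\omega(x)v(x)^2$. Jensen's inequality, Lemmas \ref{lem:chernoff} and \ref{lem:geometry}, and $1/q\le\rho_g$ give, for all $v$ and all $t=2^is\le m$,
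\[
\|P_tv\|_\omega^2\le\max_{z\in\mathcal K}(P_t\omega)(z)\,\|v\|_2^2\preceq(t^{-1/\alpha}+\rho_g)\|v\|_2^2 .
\]
On $B_h$ we have $\|(I-P_t)f\|_2^2\le t\mathcal D$. Therefore $\|P_tf-P_{2t}f\|_\omega^2\preceq(t^{1-1/\alpha}+t\rho_g)\mathcal D$. Telescope over $t=s,2s,4s,\dots$ up to a time $\preceq q^\alpha$ at which $\|P_tf-\bar f\|_\omega\le1/m$. Such a time exists by the spectral gap bound. We obtain
\[
\|P_sf-\bar f\|_\omega^2\preceq(s^{1-1/\alpha}+q^\alpha\rho_g)m^{1-\alpha}\preceq n_gm^{-c}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:trace}
\sum_{x\in\mathcal K}\omega(x)|P_sf(x)-\bar f(x)|\preceq n_gm^{-c}.
\end{equation}

\emph{Step 3: the current through an edge.} Put $\gamma_x=\int_0^sP_t(x,\cdot)\,dt$, $R_x=\gamma_x(x)$, and $\kappa_{xy}=1/(1+R_x+R_y)$. Then $\|\gamma_x\|_1=s$ and
\[
f(x)-P_sf(x)=\sum_z\gamma_x(z)\Bigl[(L_Vf)(z)-\sum_{\text{edges }zz'\text{ of height}>k}(f(z)-f(z'))\Bigr].
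\]
By (A2), $|L_Vf|\le h\rho_h+2h\one_F$ on $B_h$. Let $e=xy$ be an edge of height $g$ in $B_h$, and put $I=f(x)-f(y)$. Since $\gamma_x(y)=0$,
\[
|f(x)-P_sf(x)+R_xI|\le\xi_{e,x}:=sh\rho_h+2h\sum_{z\in F}\gamma_x(z)+2\sum_{e'\ne e\text{ of height}>k}\ \sum_{z\in e'}\gamma_x(z).
\]
Subtracting the corresponding relation at $y$ gives
\begin{equation}\label{eq:ohm}
|I-\kappa_{xy}(P_sf(x)-P_sf(y))|\le\xi_{e,x}+\xi_{e,y}.
\end{equation}
When $G[B_h]$ has degrees at most $h$, Lemma \ref{lem:walk}(c) gives $\P(z\in F\mid G_{\le h})\preceq s^2\rho_h$. On this event, the sum of the $\xi_{e,x}$ over the edges of height $g$ has mean $\preceq n_g(s^3\rho_h+s\rho_k)$. The number of these edges that meet $F$ has mean $\preceq n_gs^2\rho_h$. Both means are $\preceq n_gm^{-c}$.

If $x\notin\mathcal K$, its component in $G_{\le k}$ has size $\preceq1$. Then $R_x\succeq s$ and $\kappa_{xy}\preceq1/s$. Define $I_{xy}=f(x)-f(y)$ if $x,y\in W$, and $I_{xy}=0$ otherwise. This differs from $I$ only for edges meeting $F$. Combining these facts with \eqref{eq:trace} and \eqref{eq:ohm},
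\begin{equation}\label{eq:current}
\sum_{xy\in G[B_h]\text{ of height }g}|I_{xy}-\kappa_{xy}(\bar f(x)-\bar f(y))|\preceq n_gm^{-c}.
\end{equation}

\emph{Step 4: averaging the conductances.} Define $R'_x$ as $R_x$, but with the walk restricted to the tile of $x$. Coupling the two walks and using Lemma \ref{lem:walk}(c) gives $\E|R_x-R'_x|\lesssim s^2m^{-\alpha/2}$. Let $\bar\kappa=\E[1/(1+R'_x+R'_y)]$ for $x,y$ in different tiles. With probability bounded below, both vertices lie in the largest components of their tiles. Then $R'_x,R'_y\preceq1$ by Lemma \ref{lem:geometry}(b), because $\alpha<1$ and $s\le\sqrt m$. So $\mu:=\bar\kappa/\bar\theta$ satisfies $1\preceq\mu\le2/\theta$.

Let $w_{QQ'}$ be the sum of $\kappa_{xy}$ over the edges between $Q$ and $Q'$, and let $g$ be their height. Then
\begin{equation}\label{eq:lln}
\E\Bigl|\frac{w_{QQ'}}{q^2p_g}-\bar\kappa\Bigr|\lesssim(q^2p_g)^{-1/2}+s^2m^{-\alpha/2}+(\sqrt m/q)^{1/2}\lesssim m^{-c}.
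\end{equation}
The first term is the fluctuation of the edges given $G_{\le k}$. The second is the cost of replacing $R$ by $R'$. The third bounds the standard deviation of the average of $1/(1+R'_x+R'_y)$ over $Q\times Q'$, since two of its terms are independent unless they share a tile.

\emph{Step 5: edges leaving $B_h$.} Let $xy$ be an edge of $G[W]$ with $x\in B_h$ and $y\notin B_h$. Suppose that its island $\Gamma$ is simple. By (A1), $xy$ is the only edge of $G[W]$ leaving $(W\cap\Gamma)\setminus B_h$. Summing $L_Wf$ over this set gives $|I_{xy}|\le|\Gamma|h\rho_h\preceq m^{-3\alpha/4}$. By Lemma \ref{lem:islands}(a) and (b), the sum of $|I_{xy}|$ over all edges leaving $B_h$ is therefore $\preceq n_hm^{-\alpha/4}$.

\emph{Step 6: summation.} For $b$ of height $g$, we have $\ip{\sigma_b}{L_Wf}=\sum_{xy\in G}(\sigma_b(x)-\sigma_b(y))I_{xy}$. Only edges of height at least $g$ contribute, each for at most two blocks $b$, and $\sum_{g'\ge g}n_{g'}\lesssim n_g$. By \eqref{eq:current}, \eqref{eq:lln} and Step 5,
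\[
\sum_b|\ip{\sigma_b}{L_Wf}-\bar\kappa\ip{\sigma_b}{L^*\bar f}|\preceq n_gm^{-c}.
\]
By \eqref{eq:haar}, $\bar\kappa\ip{\sigma_b}{L^*\bar f}=\mu\lambda^*_g\ip{\sigma_b}{\bar\theta\bar f}$. Now \eqref{eq:coarse} gives \eqref{eq:effective}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Choose $\delta<\min\{\alpha(1-\alpha)/4,\ \alpha c_0\}$. Put $T_g=2^{\sqrt g}$ and
\[
N_g=\{x:\varphi_{g,T_g}(x)\ge1/T_g\}.
\]
By Lemma \ref{lem:walk}(c), $\P(x\in N_g)\lesssim2^{-\alpha g/2}$. So with probability $1-O(m^{-1/\alpha})$, no $N_g$ with $g>8h/\alpha^2$ meets $\Omega$. Let $\mathcal E_h$ be the intersection of this event with the events of Lemmas \ref{lem:geometry}, \ref{lem:islands} and \ref{lem:homog}. Then $\P(\mathcal E_h^c)\lesssim2^{-ch}$.

We follow one branch of the recursion, starting from $W_H=K$. Given a connected cluster $W_g$, say that \emph{level $g$ succeeds} if the Fiedler vector used on $W_g$ has a multiple $u_g$ with $\|u_g\|_\infty=1$ such that
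\begin{enumerate}
\item[(S1)] its eigenvalue is at most $(4/\theta)2^gp_g$;
\item[(S2)] $\sigma_gu_g\ge1/2$ on $W_g\setminus N_g$;
\item[(S3)] the child $W_{g-1}$ of $W_g$ that contains $\{u_g>0\}$ is connected.
\end{enumerate}
These conditions contain no unspecified constants, so no constant grows during the induction.

\begin{lem}\label{lem:induction}
Suppose that $\mathcal E_g$ holds for all $g\in[h,H]$ and that all levels $g\in(h,H]$ succeed.
\begin{enumerate}
\item[(a)] Every $x\in W_h\triangle(B_h\cap K)$ lies in an island and has $\varphi(x)\succeq1$. If the island is simple, then $\varphi(x)\ge1/10$.
\item[(b)] Level $h$ succeeds.
\end{enumerate}
\end{lem}

\begin{proof}
Write $W=W_h$, and call the vertices of $W\triangle(B_h\cap K)$ \emph{errors}. Lemma \ref{lem:geometry}(a) at the scales $g>h$ gives $K(B_h)\subset K$.

\emph{Step 1: errors lie in islands.} Say that $x$ is \emph{wrong at level $g$} if $x\in W_g$ and $\sigma_g(x)u_g(x)\le0$. For $g>h$, such a vertex is in $N_g$ by (S2). An error in $B_h$ is wrong at the level that removed it. An error outside $B_h$ is wrong at the level $g$ for which it lies in $B_g\setminus B_{g-1}$.

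If $x\in\Omega\cap N_g$ with $g>h$, then $g\le8h/\alpha^2$ and so
\begin{equation}\label{eq:N}
\varphi(x)\ge\varphi_{h+1,s}(x)\ge\varphi_{g,T_g}(x)\ge m^{-o(1)}.
\end{equation}
By Lemma \ref{lem:islands}(c), no such vertex lies in any $\partial\Gamma$, or in $B_h$ outside the islands. Thus the errors in $B_h$ lie in islands. The islands cover $o(m)$ vertices, so $|W\cap B_h|\ge cm$. In particular, no $W_g$ with $g\ge h$ is contained in an island.

Join an error outside $B_h$ to $B_h$ by a path in $W$ that has only one vertex in $B_h$. That vertex is a mark, so it lies in an island $\Gamma$. The other vertices of the path are errors, so they avoid $\partial\Gamma$. Hence the whole path lies in $\Gamma$.

\emph{Step 2: signs inside an island.} Fix an island $\Gamma$, a level $g\ge h$, and numbers $a\in(0,1]$ and $t\in[1/2,1]$. Suppose that (S1) holds at level $g$, that $\sigma_gu_g\ge t$ on $W_g\cap\partial\Gamma$, and that
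\begin{equation}\label{eq:boundary}
\varphi\ge a\text{ at every vertex of }W_g\cap\Gamma\text{ that has a neighbor outside }W_g .
\end{equation}
We claim that
\begin{equation}\label{eq:sign}
\sigma_g(x)u_g(x)\ge0.9t-0.1-o(1)\qquad\text{for all }x\in W_g\cap\Gamma\text{ with }\varphi(x)<a/10 .
\end{equation}
Run the walk on $G$ from $x$ until its exit time $\zeta$ from $\Gamma$. By Lemma \ref{lem:walk}(a) and (b), it meets $\{\varphi\ge a\}$ by that time with probability at most $\varphi(x)/a+|\Gamma|^2/T\le0.1+o(1)$. If it does not, it agrees with the walk on $G[W_g]$ and uses only short edges. It then exits at a vertex $z\in W_g\cap\partial\Gamma$ with $\sigma_g(z)=\sigma_g(x)$. Apply Lemma \ref{lem:walk}(a) to $u_g$ on $G[W_g]$. By (S1) the error term is $O(|\Gamma|^2\rho_h)=o(1)$, which proves \eqref{eq:sign}.

\emph{Step 3: at most $J$ levels affect an island.} Call a level $g>h$ \emph{active} if $\Gamma$ meets $B_g\setminus B_{g-1}$. Each zone lies in one block of height $h-1$. So at most $J$ levels are active, and at most one is active if $\Gamma$ is simple. By Step 1, $\sigma_gu_g\ge1/2$ on $W_g\cap\partial\Gamma$ for every $g>h$.

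If $g$ is not active, then $\partial\Gamma$ also avoids $B_g\setminus B_{g-1}$. Hence $u_g\ge1/2$ on $W_g\cap\partial\Gamma$, and $u_g>0$ on $W_g\cap\Gamma$ by Lemma \ref{lem:walk}(a). This level removes no vertex of $\Gamma\cup\partial\Gamma$, so it preserves \eqref{eq:boundary}.

Suppose that $g$ is active and \eqref{eq:boundary} holds. By \eqref{eq:sign}, every vertex of $\Gamma\cup\partial\Gamma$ that is wrong at level $g$ has $\varphi\ge a/10$. Let $x\in W_{g-1}\cap\Gamma$ have a neighbor $y\in W_g\setminus W_{g-1}$, so that $u_g(x)\ge0\ge u_g(y)$. Either $x$ is a mark, or $\sigma_g(x)=\sigma_g(y)$ and one of $x,y$ is wrong. By Lemma \ref{lem:walk}(b), \eqref{eq:boundary} holds at level $g-1$ with $a$ replaced by $a/(10(h+1))$.

At level $H$, \eqref{eq:boundary} holds with $a=1$ because $K$ is a component. Every error in $\Gamma$ is wrong at an active level. It therefore has $\varphi\ge(10(h+1))^{-J}$, and $\varphi\ge1/10$ if $\Gamma$ is simple. This proves (a).

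\emph{Step 4: $W$ is admissible.} By (a) and Lemma \ref{lem:islands}(b) and (d), there are $\preceq m^{1-\alpha}$ errors. The set $(B_h\cap K)\setminus K(B_h)$ consists of small components of $G[B_h]$ that contain a mark, so its size is also $\preceq m^{1-\alpha}$. This gives (A1).

An edge between $W$ and its complement either has height greater than $h$ or has an error as an endpoint. So \eqref{eq:N} and Lemma \ref{lem:walk}(b) give (A2). The same observation shows that every vertex of $W$ with a neighbor outside $W$ has
\[
\varphi\ge a_*:=(10(h+1))^{-J-1}.
\]

\emph{Step 5: the Fiedler vector in $\ell_1$.} Let $\lambda$ be the smallest positive eigenvalue of $L_W$, and put $\nu=\mu\lambda_h^*\succeq\rho_h$ and $w=|W\cap B_h|$. Applying \eqref{eq:effective} to $\one_W$ with $g=h$ gives $\ip{\sigma_h}{\one_W}=o(m)$. Next take $f=\nu(L_W+\nu)^{-1}(\sigma_h\one_W)$. This function has $\|f\|_\infty\le1$ and $L_Wf=\nu(\sigma_h\one_W-f)$, so \eqref{eq:effective} gives $\ip{\sigma_h}{f}=w/2+o(m)$. By the spectral theorem,
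\[
\ip{\sigma_h}{f}\le\frac{\ip{\sigma_h}{\one_W}^2}{|W|}+\frac{\nu w}{\lambda+\nu}.
\]
Hence $\lambda\le(1+o(1))\nu$, which gives (S1).

Let $u$ be any Fiedler vector of $G[W]$ with $\|u\|_\infty=1$. By \eqref{eq:gap}, $\mu\lambda_g^*-\lambda\succeq\rho_g$ for $k<g<h$. So \eqref{eq:effective} and \eqref{eq:coarse} give $\sum_b|\ip{\sigma_b}{\bar u}|\preceq m^{1-c_0}$, where the sum is over blocks $b\subset B_h$ of these heights. Since $u\perp\one_W$, (A1) and \eqref{eq:coarse} also give $|\ip{\one_{B_h}}{\bar u}|\preceq m^{1-c_0}$. Expand $\bar u$ in the Haar basis, and choose the sign of $u$ so that $t:=\ip{\sigma_h}{\bar u}/m\in[0,1]$. Since $\|\sigma_b\|_1=\|\sigma_b\|_2^2$, we get $\|\bar u-t\sigma_h\|_1\preceq m^{1-c_0}$. By \eqref{eq:coarse},
\begin{equation}\label{eq:l1}
\sum_{x\in K(B_h)}|u(x)-t\sigma_h(x)|\preceq m^{1-c_0}.
\end{equation}

\emph{Step 6: the Fiedler vector entrywise.} Let $x\in W$ lie outside the islands. Then $x\in B_h$ and $\varphi(x)\preceq m^{-\delta}$. The vertex $x$ lies in the largest component of its half of $B_h$. Otherwise its small component of $G_{<h}$ would contain a mark, since $x\in K$, and Lemma \ref{lem:walk}(a) would give $\varphi(x)=1-o(1)$.

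The walks from $x$ on $G[W]$ and on $G_{<h}$ agree until they meet $\{\varphi\ge a_*\}$. This happens by time $T$ with probability at most $e\varphi(x)/a_*=o(1)$. Since $\lambda T=o(1)$, we get $u(x)=P^0_Tu(x)+o(1)$. By Lemma \ref{lem:geometry}(b), $P^0_T(x,\cdot)\preceq m^{-1+\delta/\alpha}$. As $\delta<\alpha c_0$, \eqref{eq:l1} yields
\[
u(x)=t\sigma_h(x)+o(1)\qquad\text{on $W$ outside the islands.}
\]
By Lemma \ref{lem:walk}(a), $|u|\le t+o(1)$ on the islands as well. Therefore $t=1-o(1)$.

Take $u_h=u$ for the vector used by the algorithm. By \eqref{eq:sign} with $g=h$, we have $\sigma_hu_h\ge1/2$ except possibly at island vertices with $\varphi\ge a:=a_*/10$. Let $x\in W\cap\Gamma$ be such a vertex, and put $\Gamma'=\{z\in\Gamma:\varphi(z)\ge a/2\}$. By Lemma \ref{lem:islands}(c) and (d), $|\Gamma'|\preceq1$ and $\varphi<a/2$ on $\partial\Gamma'$. So the walk from $x$ hits a mark before leaving $\Gamma'$ with probability at least $a/2$. Consequently
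\[
\varphi_{h,T_h}(x)\ge a/2-|\Gamma'|^2/T_h\ge1/T_h .
\]
Thus $x\in N_h$, and (S2) holds.

\emph{Step 7: connectivity.} We use the classical nodal domain argument; compare \citep{fiedler}. Suppose that $\{u>0\}$ has two components $D_1,D_2$. The vectors $v_i=u\one_{D_i}$ satisfy $\ip{v_i}{L_Wv_i}\le\lambda\|v_i\|_2^2$, and no edge joins their supports. A nonzero combination of them orthogonal to $\one_W$ is then a Fiedler vector that vanishes on $\{u<0\}$. This contradicts Step 6, which applies to every Fiedler vector. So $\{u>0\}$ is connected.

A component of $\{u\ge0\}$ that does not contain $\{u>0\}$ consists of zeros of $u$ with no positive neighbor. By the eigenvector equation they have no negative neighbor either, which contradicts the connectivity of $W$. Hence $\{u\ge0\}$ is also connected, and (S3) holds whichever sign the algorithm uses.
\end{proof}

We now prove the theorem. For bounded $m$ it is vacuous once $C$ is large. Otherwise let $B=B_h$. With probability $1-O(m^{-c})$, all the events $\mathcal E_g$ with $h\le g\le H$ hold. By downward induction, Lemma \ref{lem:induction} then applies at every level from $H$ to $h$. In particular $W_h\in\mathcal W_{H-h}$ and $|B\cap K|\ge|K(B)|\ge cm$. By Lemma \ref{lem:induction}(a) and Lemma \ref{lem:islands}(b), (d) and (e),
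\[
|W_h\triangle(B\cap K)|\le Ch^Cm^{1-5\alpha/4}+\sum_{\text{long edges $yy'$ meeting }B}\bigl(|S(y)|+|S(y')|\bigr).
\]
The sets $S(y)$ depend only on the short edges. By Lemma \ref{lem:S}, the right side has mean $O(m^{1-\alpha})$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $m=2^h$ and let $B'$ be the sibling of $B$. Call $z\in B\cap K$ a \emph{center} if it has a neighbor of degree one in $B$ and another in $B'$. Let $N$ be the number of centers. We first show that $\E N\gtrsim m^{1-\alpha}$.

A vertex is isolated with probability at least $\iota=\prod_j(1-p_j)^{2^{j-1}}>0$. For a pair of height $j$, the two isolation events have covariance $O(p_j)$. So a block of height $j$ has at least $\iota2^{j-1}$ isolated vertices with probability $1-O(2^{-j})$.

Fix a large constant $j_1$ and a vertex $z\in B$. With probability at least $\theta/4$, three things happen: $z\in K\setminus M_{h+1}$, the block of height $j_1$ around $z$ has an isolated vertex other than $z$, and $B'$ has at least $\iota m/2$ isolated vertices. Hence there is a fixed $x\ne z$ in that small block with
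\[
\sum_{x'\in B'}\P(z\in K\setminus M_{h+1};\ x\text{ and }x'\text{ are isolated})\ge cm .
\]
Adding the edges $zx$ and $zx'$ to such a configuration makes $z$ a center. It multiplies the probability by at least $cp_{h+1}$, and the resulting events are disjoint for different $x'$. Thus $z$ is a center with probability $\gtrsim m^{-\alpha}$, as required. Also $N$ is at most the number of edges between $B$ and $B'$, so $\E N^2\lesssim m^{2-2\alpha}$.

Choose one pair of such neighbors for each center. These pairs are disjoint. Swap each pair independently with probability $1/2$. The resulting permutation $\pi$ is an automorphism of $G$. Composing the random relabeling with $\pi$ changes neither its conditional law nor the observed graph. So $\err(B,\widehat{\mathcal W})$ and $\err(B,\pi\widehat{\mathcal W})$ have the same law.

At most one set $U\in\widehat{\mathcal W}$ contains more than half of the centers, and the image of any other set makes at least $N/2$ errors. Let $X$ be the number of errors of $\pi U$ on the chosen pairs, with $X=N$ if there is no such $U$. Each pair contributes one error on average, so $\E X=\E N$. Moreover $X\le2N$, and so $\err(B,\pi\widehat{\mathcal W})\ge X/4$. The Paley--Zygmund inequality finishes the proof. \qed

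\subsection{Proof of Theorem \ref{thm:threshold}}\label{sec:sub}
The sequence \eqref{eq:standard} is $\alpha$-multiscale, and it is supercritical for $\beta>\beta_c$ by \citep{kmt}. Applying Theorem \ref{thm:upper} to the two halves of $V$ gives (1).

Let $\beta\le\beta_c$ and $\epsilon>0$. All components of the infinite graph are finite. So there is an $\ell$, independent of $n$, such that on average at most $\epsilon n$ vertices lie in components of size greater than $\ell$. Call the other vertices \emph{small}.

The \emph{type} of $x$ is the isomorphism class of its component rooted at $x$. For a type $\tau$ of size at most $\ell$, the events that $x$ has type $\tau$ in $G$ and in $G_{\le j}$ differ with probability $O(\ell\rho_j)$. The blocks of height $j$ are independent and identically distributed, and half of them lie on each side of the first split. Letting $n\to\infty$ and then $j\to\infty$ gives
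\begin{equation}\label{eq:types}
\E\Bigl|\sum_{x\text{ of type }\tau}\sigma_V(x)\Bigr|=o(n).
\end{equation}

Let $\pi$ be a uniformly random automorphism of $G$. As in the previous proof, $\ip{\hat\sigma}{\sigma_V}$ has the same law as $\sum_x\hat\sigma(x)\sigma_V(\pi x)$. Condition on $G$ and $\hat\sigma$, and restrict this sum to small vertices. The vertex $\pi x$ is uniform among the vertices of its type. So the absolute conditional mean is at most $\sum_\tau|\sum_{x\text{ of type }\tau}\sigma_V(x)|$, whose expectation is $o(n)$ by \eqref{eq:types}.

Terms from non-isomorphic components are independent. Terms from two distinct components in an isomorphism class with $d$ members have covariance $O(1/d)$. The conditional variance is therefore $O(\ell n)$. Hence $\E|\ip{\hat\sigma}{\sigma_V}|\le\epsilon n+o(n)$, which proves (2). \qed

\section{Conclusion and Discussion}
On balanced multiscale block models with a giant component, the plain Fiedler recursion has the optimal order of error at every large scale, although expected degrees are bounded and its splits make mistakes. For hierarchical long-range percolation, its recovery threshold is the information-theoretic one, and both equal the percolation threshold.

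Our model is narrower than that of \citep{lll} in one respect: the tree is balanced and $p_j$ depends only on the height. We use this symmetry to make the local conductance $\bar\kappa$ and the local density $\bar\theta$ the same throughout the graph. Without it the effective operator need not be a multiple of $L^*$, and we do not know which heterogeneous trees are recovered. Our results also do not settle the conjecture of \citep{lll} on regularization for general sparse hierarchical models.

The failure probability in Theorem \ref{thm:upper} is polynomial in $m$. The theorem therefore covers most communities of a small size, and not all of them at once. We have not estimated the constants, which may be large near $\beta_c$, and we have not analyzed a stopping rule. It would be interesting to know whether the recursion also attains the optimal constant in front of $m^{1-\alpha}$.

\end{document}
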